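\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\reals{{\mathbb R}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand\epsilon{\varepsilon}

\begin{document}
\title[Two-distance sets and Steiner systems]{Two-distance sets with a given ratio and Steiner systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The squared distances of a large two-distance set in $\reals^n$ are in the ratio $(k-1):k$ for an integer $k\ge2$. We prove that, after removing $O(k^2n)$ points, every set with this ratio is similar to the set of incidence vectors of a family of $k$-element sets, any two of which share at most one element. In general the order $k^2n$ cannot be improved. It follows that the maximum size, in $\reals^n$ or on the sphere, is $(1+o(1))n^2/(k(k-1))$ whenever $n/k^4\to\infty$. For $n\ge Ck^6$, with $C$ an absolute constant, we prove the bound $n(n+1)/(k(k-1))$ and show that it is attained precisely by the Steiner systems $S(2,k,n+1)$.
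\end{abstract}
\maketitle

\section{Introduction}
The subject of this paper is the size and structure of two-distance sets with a prescribed ratio of the distances. A finite set $X\subset\reals^n$ is a two-distance set if the distances between its distinct points take at most two values. It is spherical if it lies on a sphere.

We first recall what is known. The midpoints of the edges of a regular simplex give $n(n+1)/2$ points. The upper bounds $n(n+3)/2$ on the sphere and $(n+1)(n+2)/2$ in $\reals^n$ are due to Delsarte, Goethals and Seidel \cite{DGS} and to Blokhuis \cite{Bl}. Musin \cite{Mu} and Barg and Yu \cite{BY} used linear and semidefinite programming to show that the midpoints are optimal on the sphere for $7\le n\le93$, $n\ne22,46,78$. Glazyrin and Yu \cite{GY} extended this to all $n\ge7$ such that $n+3$ is not an odd square.

These computations rest on a theorem of Larman, Rogers and Seidel \cite{LRS}: if $|X|>2n+3$, then after scaling the squared distances are $2k-2$ and $2k$ for an integer $k\ge2$. We call a finite set with all squared distances in $\{2k-2,2k\}$ a \emph{$k$-configuration}, and write $g_k(n)$ for its maximum size in $\reals^n$. The programs in \cite{Mu,BY} are solved for each $k$ separately, which raises the question of what the large configurations for a given $k$ are. For $k=2$ one can use root systems, and Bu et al.\ \cite{Bu} proved that $g_2(n)=n(n+1)/2$ for $n\ge9$. For $n+1<(2k-1)^2$ there are relative bounds \cite{CY,Bu}. For $k\ge3$ and large $n$ we know of no published bound with a leading term smaller than $n^2/2$.

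A natural supply of examples comes from designs. Take a family of $k$-element sets (blocks), any two of which share at most one element. Their incidence vectors form a spherical $k$-configuration. We say that a set congruent to such a configuration is of \emph{Steiner type}. If every pair from a ground set of size $n+1$ lies in a block, the family is a Steiner system $S(2,k,n+1)$, and we obtain $n(n+1)/(k(k-1))$ points in $\reals^n$. For $k=2$ these are the midpoints. Our main result says that, up to a number of points linear in $n$, there are no other examples.

\begin{theorem}\label{thm:structure}
There are absolute constants $C,c>0$ with the following properties.

{\rm(a)} For all $k\ge2$ and $n\ge1$, every $k$-configuration in $\reals^n$ becomes a set of Steiner type after the removal of at most $Ck^2n$ points.

{\rm(b)} For $k\ge C$ and $n\ge Ck^6$ there is a spherical $k$-configuration in $\reals^n$ from which at least $ck^2n$ points must be removed.
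\end{theorem}

\begin{theorem}\label{thm:bound}
There is an absolute constant $C$ such that for all $k\ge2$ and $n\ge1$
\begin{equation}\label{eq:all}
 g_k(n)\le\frac{n(n+1)}{k(k-1)}+Ck^2n .
\end{equation}
If $n\ge Ck^6$, then every $k$-configuration $X\subset\reals^n$ satisfies
\begin{equation}\label{eq:exact}
 |X|\le\frac{n(n+1)}{k(k-1)},
\end{equation}
with equality if and only if $X$ is congruent to the set of incidence vectors of the blocks of a Steiner system $S(2,k,n+1)$.
\end{theorem}

By Wilson's theorem \cite{Wi}, \eqref{eq:exact} is attained whenever $(k-1)\mid n$, $k(k-1)\mid n(n+1)$, and $n$ is large in terms of $k$. For growing $k$, take the largest prime $q\le n/k$. If $q\ge k$, the blocks $\{(s,a+sb):1\le s\le k\}$, $a,b\in\mathbb F_q$, give $q^2$ points in $\reals^n$. These two constructions and \eqref{eq:all} yield the following.

\begin{corollary}
If $n/k^4\to\infty$, then $g_k(n)=(1+o(1))n^2/(k(k-1))$. The same formula holds for spherical $k$-configurations.
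\end{corollary}

Inequality \eqref{eq:all} also shows that sets of quadratic size occur only at the two ends of the range of $k$: if $|X|\ge\epsilon n^2$, then $k(k-1)\le4/\epsilon$ or $k^2\ge\epsilon n/(2C)$. Steiner systems are examples of the first kind, and de Caen's equiangular lines \cite{dC} are examples of the second. We have not computed the constants, and we do not claim that the exponent $6$ is optimal. We also do not determine the order of $g_k(n)$ for $k^2\ll n\ll k^4$.

Theorem \ref{thm:structure} applies to graphs as well. If the adjacency matrix $A$ has no eigenvalue below $-k$ and $A+kI$ has rank $n$, then deleting $O(k^2n)$ vertices leaves the line graph of a linear $k$-uniform hypergraph. Exact descriptions of this sort are classical for $k=2$ \cite{CGSS} and for strongly regular graphs \cite{Ne}. For general graphs, approximate descriptions in terms of dense subgraphs go back to Hoffman \cite{Ho}; see also \cite{KKY}. Jin, Milojevi\'c, Tomon and Zhang \cite{JMTZ} obtained such results with polynomial dependence on $k$ from the identity $A\circ A=A$, and Yip \cite{Yip} strengthened them.

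We start from the same identity. We also borrow the projection of rank-one matrices from Balla \cite{Ba}, the Norton product from \cite{CGS}, and the idea of forcing $4$-cliques by a fourth-moment inequality from Bondarenko, Prymak and Radchenko \cite{BPR}. The elements of the ground set will be recovered as the idempotents of norm close to $1$ in a commutative algebra attached to $X$.

\section{Positive definite matrices and Schur products}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The constants in $O(\cdot)$ and $\lesssim$ are absolute. Given weights $\omega_i>0$, put $|A|_\omega^2=\sum_{i,j}\omega_i\omega_jA_{ij}^2$.

To a $k$-configuration $X=\{z_i\}\subset\reals^n$ we attach the matrix
$$B_{ij}=k-\tfrac12|z_i-z_j|^2 .$$
It has diagonal entries $k$, off-diagonal entries $0$ and $1$, and rank at most $n+2$. In particular,
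\begin{equation}\label{eq:BB}
B\circ B=B+k(k-1)I .
\end{equation}
The set $X$ is of Steiner type exactly when $B=ZZ^T$ for a $(0,1)$-matrix $Z$. Since $x^TBx\ge0$ whenever $\sum x_i=0$, the matrix $B$ has at most one negative eigenvalue. We first show that this eigenvalue does little harm.

\begin{lemma}\label{lem:y}
After removing $O(k^2)$ points from $X$, there is a vector $y$ with $|y_i|\le1$ and $|y|^2=O(k^2)$ such that $B+yy^T\succeq0$.
\end{lemma}
\begin{proof}
Assume that $B$ has a negative eigenvalue. If $u^TBu=-1$ and $y=-Bu$, then $B+yy^T\succeq0$, because $B$ is nonnegative on the $B$-orthogonal complement of $u$. These vectors $y$ form a smooth closed quadric in the range of $B$. Choose the one that minimizes $\sum\log(1+y_i^2)$, and put $\mu=\sum y_i^2/(1+y_i^2)$. It suffices to prove that $\mu=O(k^2)$, since we can then remove the at most $2\mu$ points with $|y_i|>1$. So suppose that $\epsilon=k^2/\mu$ is small.

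Let $x_i=y_i/(\mu(1+y_i^2))$ and $\pi=x\circ y$. Then $\pi$ is a probability vector, $\pi_i\le1/\mu$, and $|x|^2\le1/\mu$. The Lagrange condition says that $Bx$ is a multiple of $y$, and pairing with $u$ gives $Bx=-y$. Thus $x^TBx=-1$ and $\sum x_i\ne0$. Put $\xi=x/\sum x_i$ and $s=(\sum x_i)^{-2}$, so that $\xi\circ B\xi=-s\pi$.

For a vector $\nu$ write $E_\nu f=\sum\nu_if_i$ and $\Sigma_\nu=E_\nu zz^T$. Choose the origin so that $E_\xi z=0$. With $g_i=(k-|z_i|^2)/2$ we have $B_{ij}=z_i\cdot z_j+g_i+g_j$. Hence $E_\xi g=-s/2$ and $\xi\circ g=s(\xi/2-\pi)$. With $\gamma=E_\pi g$ and $c=E_\pi z$ this gives
$$E_\xi g^2=-s^2/4-s\gamma,\qquad E_\xi(gz)=-sc .$$
Expanding \eqref{eq:BB}, we obtain for every $\nu$
\begin{equation}\label{eq:nu}
k(k-1)|\nu|^2=|\Sigma_\nu|^2+4E_\nu(gz)\cdot E_\nu z-|E_\nu z|^2+2E_\nu(g^2-g)E_\nu1+2(E_\nu g)^2 .
\end{equation}
For $\nu=\xi$ this yields $|\Sigma_\xi|^2+s(1-2\gamma)\le\epsilon s$. Also $|c|^2+2\gamma=\pi^TB\pi\le1+\epsilon$. Therefore
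$$|2\gamma-1|\le\epsilon,\qquad|c|^2\le2\epsilon,\qquad|\Sigma_\xi|^2\le2\epsilon s .$$
For $\nu=\pi-\xi$, identity \eqref{eq:nu} yields
$$|\Sigma_\nu|^2+4E_\pi(g\,z\cdot c)+(4s-1)|c|^2+2(\gamma+s/2)^2\le2\epsilon(1+s).$$
Now $g_i=(B\pi)_i-\gamma-z_i\cdot c$, and $|(B\pi)_i-\gamma|\le1$. Thus $E_\pi(g\,z\cdot c)\ge-t-t^2$, where
$$t^2=E_\pi(z\cdot c)^2\le2\epsilon\big(|\Sigma_\nu|+\sqrt{2\epsilon s}\,\big).$$
It follows that $|\Sigma_\nu|^2+(1+s)^2\lesssim\sqrt\epsilon\,(1+s+|\Sigma_\nu|^2)$, which is impossible for small $\epsilon$.
\end{proof}

The next statement finds a direction in which the coordinates of a system of vectors behave like zeros and ones, provided that their inner products do so on average.

\begin{proposition}\label{prop:direction}
For every $\eta>0$ there is $\epsilon>0$ with the following property. Let $H\ne0$ be the Gram matrix of finitely many vectors $w_i$, let $\omega_i>0$, and suppose that $|H\circ H-H|_\omega\le\epsilon|H|_\omega$. Then there are a unit vector $a$ and a number $\theta\ge|H|_\omega^2/(2\sum\omega_iH_{ii})$ such that
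$$\sum\omega_i(a\cdot w_i)^2\le(1+\eta)\theta,\qquad\sum\omega_i(a\cdot w_i)^3\ge(1-\eta)\theta .$$
\end{proposition}
\begin{proof}
Here $o(1)$ tends to $0$ with $\epsilon$, uniformly in all other data. Let $E$ be the ambient space, and let $F,T,Q$ be the tensors $\sum\omega_iw_i^{\otimes r}$ for $r=2,3,4$. Then $|F|=|H|_\omega$, $|Q|=|H\circ H|_\omega$, and
\begin{equation}\label{eq:defect}
|H\circ H-H|_\omega^2=|F|^2-2|T|^2+|Q|^2 .
\end{equation}
So $|T|$ and $|Q|$ are $(1+o(1))|F|$. Regard $T$ as a map $E\otimes E\to E$, and put $\rho=TT^*$ and $\sigma=T^*T$. Both partial traces of $\sigma$ equal $\rho$.

Let $V_r$ be the matrix with rows $\sqrt{\omega_i}\,w_i^{\otimes r}$. As operators, $F=V_1^TV_1$, $T=V_1^TV_2$ and $Q=V_2^TV_2$. With $N=V_2V_2^T-V_1V_1^T$ we have $Q^2-\sigma=V_2^TNV_2$ and $\rho-F^2=V_1^TNV_1$. The Powers--St{\o}rmer inequality \cite{PS} bounds $|A^{1/2}-A'^{1/2}|^2$ by the trace norm of $A-A'$ for $A,A'\succeq0$. Together with H\"older's inequality it gives
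\begin{equation}\label{eq:PS}
|Q-\sigma^{1/2}|^2+|F-\rho^{1/2}|^2\le(|Q|+|F|)\,|H\circ H-H|_\omega .
\end{equation}

\emph{Step 1: $T$ connects only nearly equal eigenvalues.}
Let $b_\alpha$ be an orthonormal eigenbasis of $\rho$, with eigenvalues $s_\alpha^2$, $s_\alpha\ge0$. Put $\varphi(x)=(x-1)/(x+1)$. We claim that
\begin{equation}\label{eq:diag}
\sum T_{\alpha\beta\gamma}^2\,\varphi(s_\gamma^2/s_\alpha^2)^2=o(|F|^2),
\end{equation}
where the sum is over the nonzero entries of $T$.

We use an inequality of Lin, Kim and Hsieh \cite{LKH}. Let $A_{12}$ and $A'_{23}$ be positive definite operators on the indicated factors of a triple tensor product, and let $A_1$ and $A'_3$ be their partial traces over the middle factor. Then
$$A_1^{-1}\otimes A'_{23}\preceq A_{12}^{-1}\otimes A'_3 .$$
Apply this to $\tilde\sigma=\sigma+tI$, whose partial trace is $\tilde\rho=\rho+t(\dim E)I$; we let $t\to0$ below. On $E^{\otimes4}$ define $\Theta_1=\varphi(\tilde\rho_1^{-1}\otimes\tilde\sigma_{23})$, and define $\Theta_2,\Theta_3$ by permuting the first three factors. The function $\varphi$ is operator monotone on $(0,\infty)$, and $\varphi(1/x)=-\varphi(x)$. Hence
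$$-2I\preceq\Theta_i+\Theta_j\preceq0\qquad(i\ne j).$$

Let $P$ be the tensor $\sigma^{1/2}$, with its two pairs of indices in the factors $1,4$ and $2,3$. Then $P=\sum T_{\alpha\beta\gamma}\,b_\alpha\otimes q_\gamma\otimes b_\beta$, where the $q_\gamma=T^*b_\gamma/s_\gamma$ are orthonormal eigenvectors of $\sigma$. As $t\to0$, the number $|\Theta_1P|^2$ tends to the left side of \eqref{eq:diag}. The number $\ip P{\Theta_1P}$ tends to $\sum T_{\alpha\beta\gamma}^2\varphi(s_\gamma^2/s_\alpha^2)$, which is zero because $T$ is symmetric.

By \eqref{eq:PS} and the symmetry of $Q$, we get $\ip Q{\Theta_iQ}=o(|F|^2)$ for each $i$. Hence $|(\Theta_i+\Theta_j)Q|=o(|F|)$. Since
$$2\Theta_1=(\Theta_1+\Theta_2)+(\Theta_1+\Theta_3)-(\Theta_2+\Theta_3),$$
both $|\Theta_1Q|$ and $|\Theta_1P|$ are $o(|F|)$. This proves \eqref{eq:diag}.

\emph{Step 2: passing to one scale.}
Cut the real line into intervals of length $\delta\le1$ with a uniformly random shift. The numbers $\log s_\alpha$ and $\log s_\gamma$ are separated with probability at most $2|\varphi(s_\gamma^2/s_\alpha^2)|/\delta$. Let $E_l$ be the span of the $b_\alpha$ with $\log s_\alpha$ in the $l$th interval, and let the subscript $l$ denote restriction to $E_l$. If $\delta\to0$ slowly enough, then by \eqref{eq:diag} some shift gives $\sum_l|T_l|^2=(1-o(1))|F|^2$. Therefore the nonnegative quantities
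$$\tr\rho_l-|T_l|^2,\qquad|F_l-\rho_l^{1/2}|^2,\qquad|F_l|^2-2|T_l|^2+|Q_l|^2$$
have sum $o(|F|^2)$ over $l$. With $\theta_0=|F|^2/(2\tr F)$ we also have
$$\sum_{s_\alpha\le\theta_0}s_\alpha^2\le\theta_0\tr F+|T|\,|F-\rho^{1/2}|\le(\tfrac12+o(1))|F|^2 .$$
So for some $l$ the three quantities are $o(\tr\rho_l)$, and the largest $s_\alpha$ belonging to $E_l$, which we call $\theta$, exceeds $\theta_0$.

On $E_l$ we have $\|T_l\|\le\theta$ and $|F_l-\theta I|^2=o(\theta^2\dim E_l)$. By discarding $o(\dim E_l)$ eigenvectors of $F_l$ we can make its remaining eigenvalues at most $(1+o(1))\theta$. Each discarded dimension lowers $|T_l|^2$ by at most $3\theta^2$. Project the $w_i$ onto the remaining subspace, let $d$ be its dimension, and redefine $F,T,Q,\rho,\sigma,V_2$ for the projected vectors. Then
$$\|T\|\le\theta,\quad\|F\|\le(1+o(1))\theta,\quad|T|^2\ge(1-o(1))\theta^2d,\quad|Q|^2\le(1+o(1))\theta^2d .$$
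It remains to find $e\ne0$ in this subspace with $T(e,e,e)\ge(1-o(1))\theta|e|^3$.

\emph{Step 3: finding the direction.}
Let $L_1,\dots,L_d$ be the matrix slices of $T/\theta$. Then $\Lambda=\sum L_a^2\preceq I$ and $\tr\Lambda=(1-o(1))d$. By \eqref{eq:defect} and \eqref{eq:PS}, $|Q-\sigma^{1/2}|^2=o(\theta^2d)$. Also $|\sigma^{1/2}-\sigma/\theta|^2\le\theta^2d-|T|^2=o(\theta^2d)$. The entries of $\sigma/\theta^2$ are those of the matrices $L_aL_b$, and $Q$ is symmetric. So $\sum|L_aL_b-L_bL_a|^2=o(d)$.

Three transpositions and the bound $\Lambda\preceq I$ now give $\sum|L_aL_bL_c-L_cL_bL_a|^2=o(d)$. Moreover,
$$\sum|L_aL_bL_c|^2=\sum_b\tr(\Lambda L_b\Lambda L_b)\ge\tr\Lambda-2\tr(I-\Lambda).$$
Consequently
\begin{equation}\label{eq:K33}
\sum_{a,b,c}\tr(L_aL_bL_cL_aL_bL_c)\ge(1-o(1))d .
\end{equation}
Put $e_{ij}=T(w_i\otimes w_j)/\theta$. Both the left side of \eqref{eq:K33} and $\theta^{-3}\sum\omega_i\omega_jT(e_{ij},e_{ij},e_{ij})$ are the contraction of six copies of $T/\theta$ along the graph $K_{3,3}$, so they are equal.

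The map $\Psi(Y)=\sum L_aYL_a$ is a contraction for the Euclidean norm, and $|e_{ij}|^2=\ip{w_i^{\otimes2}}{\Psi w_j^{\otimes2}}$. Hence
$$\sum\omega_i\omega_j|e_{ij}|^2=\ip F{\Psi F}\le|F|^2,\qquad\sum\omega_i\omega_j|e_{ij}|^4=|V_2\Psi V_2^T|^2\le|Q|^2 .$$
Thus $\sum\omega_i\omega_j|e_{ij}|^3\le(1+o(1))\theta^2d$. Comparing with \eqref{eq:K33}, we see that one of the $e_{ij}$ has the required property.
\end{proof}

\section{The structure theorem}\label{sec:structure}
Throughout this section the $O(k^2)$ points of Lemma \ref{lem:y} have been removed. Write $G=B+yy^T=VV^T$, where $V$ has rows $v_i\in\reals^{n+3}$. By \eqref{eq:BB},
$$G\circ G-G=k(k-1)I+2B\circ yy^T+(y\circ y)(y\circ y)^T-yy^T,$$
and $\|B\circ yy^T\|\le k+|y|^2$. So for $\kappa$ equal to a suitable constant times $k^2$ we have $|y|^2\le\kappa$ and
\begin{equation}\label{eq:G}
G\circ G\preceq G+\kappa I,\qquad x^TGx\le\Big(\sum x_i\Big)^2+\kappa|x|^2\quad\text{if all }x_i\ge0 .
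\end{equation}

\subsection{An algebra and its idempotents}
For a matrix $Y$ let $q=(v_i^TYv_i)_i$. For $t\ge\kappa$ define
$$m_t(Y)=V^T(G+tI)^{-1}q=(V^TV+tI)^{-1}V^Tq,\qquad h_t(Y)=t(G+tI)^{-1}q .$$
The Gram matrix of the $v_i^{\otimes2}$ is $G\circ G$. Thus by \eqref{eq:G}
\begin{equation}\label{eq:mh}
\begin{gathered}
q=Vm_t(Y)+h_t(Y),\qquad V^Th_t(Y)=t\,m_t(Y),\\
|m_t(Y)|^2+|h_t(Y)|^2/t=q^T(G+tI)^{-1}q\le|Y|^2 .
\end{gathered}
\end{equation}
Put $m_t(a,b)=m_t(a\otimes b)$; this product is commutative. Fix $\lambda=100\kappa$ and write $m=m_\lambda$, $h=h_\lambda$. An \emph{idempotent} is a vector $e\ne0$ with $m(e,e)=e$. By \eqref{eq:mh}, it has $|e|\ge1$.

For a probability vector $\pi$ put
$$c_\pi=V^T\pi,\qquad\xi(\pi)=\max(0,1-|c_\pi|^2)+\lambda|\pi|^2 .$$
This number is small when $\pi$ is spread over many points, almost all pairs of which are at the shorter distance.

\begin{lemma}\label{lem:idem}
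If $\xi=\xi(\pi)$ is less than a small absolute constant, then there is exactly one idempotent $e$ within distance $1/5$ of $c_\pi$. It satisfies $|e-c_\pi|\lesssim\sqrt\xi$ and $|e|^2-1\lesssim\xi$.
\end{lemma}
\begin{proof}
By \eqref{eq:G}, $|c_\pi|=1+O(\xi)$. Let $a=c_\pi/|c_\pi|$, $t\in\{\kappa,\lambda\}$ and $b=m_t(a,a)$. By \eqref{eq:mh},
$$c_\pi\cdot b=\sum\pi_i(v_i\cdot a)^2-\pi\cdot h_t(a\otimes a)\ge|c_\pi|^2-\sqrt{\xi(1-|b|^2)} .$$
Since $1-|b|^2\le2(1-a\cdot b)$, we get $a\cdot b=1-O(\xi)$. As $m_t$ is a contraction,
\begin{equation}\label{eq:near}
|m_t(a,a)-a|\lesssim\sqrt\xi,\qquad|m_t^*a-a\otimes a|\lesssim\sqrt\xi,\qquad|m_t^*a|=1-O(\xi).
\end{equation}

For unit vectors $u,u'$ evaluate $\sum(v_i\cdot a)^2(v_i\cdot u)(v_i\cdot u')$ by \eqref{eq:mh} with $t=\kappa$, once with $Y=a\otimes u$ and once with $Y=a\otimes a$. Each time the term containing $h_\kappa$ has the form $\kappa q^T(G+\kappa I)^{-1}q'$ and is at most $\kappa$ in absolute value. Hence
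$$\big|V^T\big(Va\circ Vm_\kappa(a,u)\big)-V^T\big(Vu\circ Vm_\kappa(a,a)\big)\big|\le2\kappa .$$
Applying $(V^TV+\lambda I)^{-1}$, we obtain
$$|m(a,m_\kappa(a,u))-m(u,m_\kappa(a,a))|\le1/50 .$$
Let $\beta$ be the maximum of $|m(a,u)|$ over unit vectors $u\perp a$. For such $u$ the symmetric part of $a\otimes u$ has norm $1/\sqrt2$, so $|m_\kappa(a,u)|\le1/\sqrt2$. By \eqref{eq:near}, $a\cdot m_\kappa(a,u)=O(\sqrt\xi)$. Thus $\beta\le\beta/\sqrt2+1/50+O(\sqrt\xi)$, and $\beta\le1/10$.

The operator $L=m(a,\cdot)$ therefore satisfies $\|L-aa^T\|\le1/8$. Since $I-2aa^T$ is orthogonal, $\|(I-2L)^{-1}\|\le4/3$. The vector $e=a+z$ satisfies $m(e,e)=e$ if and only if
$$z=(I-2L)^{-1}\big(m(a,a)-a+m(z,z)\big).$$
The right side is a contraction of the ball $|z|\le1/4$, and its fixed point has $|z|\lesssim\sqrt\xi$. Finally, let $\hat e=e/|e|$. The unit tensor $\hat e\otimes\hat e$ is within $O(\sqrt\xi)$ of $m^*a$. So \eqref{eq:near} gives
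$$1/|e|=|m(\hat e,\hat e)|\ge\ip{m^*a}{\hat e\otimes\hat e}\ge1-O(\xi).\qedhere$$
\end{proof}

Let $\eta_0>0$ be a sufficiently small absolute constant. The implied constants in Lemma \ref{lem:atoms} and in the proof of Proposition \ref{prop:main} do not depend on it. Call an idempotent $e$ an \emph{atom} if $|e|^2\le1+\eta_0$. Index the atoms by $p$, and put
$$\eta_p=|e_p|^2-1,\qquad f_p=Ve_p,\qquad K_p=\{i:f_p(i)\ge\tfrac12\}.$$
Let $U$, $Z$ and $D=VU-Z$ be the matrices with columns $e_p$, $1_{K_p}$ and $d_p=f_p-1_{K_p}$. Put $\Gamma=U^TU$ and $\Delta=\Gamma\circ\Gamma-I$. The entries of $\Delta$ are nonnegative. Finally, let $g_p=f_p\circ f_p-f_p=h(e_p\otimes e_p)$.

\begin{lemma}\label{lem:atoms}
The atoms are finite in number and have the following properties.

{\rm(a)} $|g_p|^2\le2\lambda\eta_p$, $|d_p|^2\le8\lambda\eta_p$, and $|K_p|\ge\lambda/(4\eta_p)$.

{\rm(b)} If a probability vector $\pi$ is supported on $K_p$, then $\eta_p\lesssim\xi(\pi)$. If also $\lambda|\pi|^2\le4\eta_0$, then $|c_\pi-e_p|\lesssim\sqrt{\eta_0}$.

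{\rm(c)} The $p$th row sum of $\Delta$ is $O(\eta_p)$, and $\Gamma\preceq I+\Delta\preceq2I$. There are at most $2(n+3)$ atoms, and each index lies in $O(k)$ of the sets $K_p$.

{\rm(d)} If $\hat D$ is obtained from $D$ by multiplying the rows by numbers in $[0,1]$, then $|\hat D^T\hat D|^2\lesssim\lambda^2\sum\eta_p$.
\end{lemma}
\begin{proof}
(a) By \eqref{eq:mh}, $|g_p|^2\le\lambda(|e_p|^4-|e_p|^2)$. Entrywise we have
\begin{equation}\label{eq:entry}
|d_p|\le2|g_p|,\qquad d_p^2\le|g_p|,\qquad|f_p^2-1_{K_p}|\le3|d_pf_p| .
\end{equation}
This gives the first two bounds. Next, $f_p\cdot g_p=\lambda|e_p|^2$ by \eqref{eq:mh}. So $|f_p|^2\ge\lambda/(2\eta_p)$, and the third bound follows.

(b) If $\lambda|\pi|^2>4\eta_0$ there is nothing to prove. Otherwise $c_\pi\cdot e_p\ge1-|\pi||d_p|\ge1-O(\eta_0)$ and $|c_\pi|^2\le1+\eta_0$. Hence $|c_\pi-e_p|^2$ and $\xi(\pi)$ are $O(\eta_0)$, and $e_p$ is the idempotent of Lemma \ref{lem:idem}.

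(c) Take $\pi$ uniform on $K_p$. The uniqueness in Lemma \ref{lem:idem} shows that distinct atoms are at distance at least $1/6$, so there are finitely many. Let $r_p=m^*e_p-e_p\otimes e_p$. Then $|r_p|^2\le|e_p|^4-|e_p|^2\le2\eta_p$ and
$$\ip{r_p}{e_q\otimes e_q}=\Gamma_{pq}(1-\Gamma_{pq}).$$
So $\Gamma_{pq}$ is within $O(\sqrt{\eta_0})$ of $0$ or $1$, and for $p\ne q$ the separation forces $|\Gamma_{pq}|\le1/2$. The Gram matrix of the $e_q\otimes e_q$ is $I+\Delta$. Hence
$$\sum_{q\ne p}\Gamma_{pq}^2\le4\sum_q\ip{r_p}{e_q\otimes e_q}^2\le8\eta_p\|I+\Delta\| .$$
Bounding the norm by the largest row sum gives $\|I+\Delta\|\le2$, and then the claim about the row sums. Since the contraction $m$ sends $e_p\otimes e_p$ to $e_p$, we have $\Gamma\preceq I+\Delta$. The last two claims follow from $\tr\Gamma\le2(n+3)$ and $\sum_pf_p(i)^2\le2(k+1)$.

(d) Write $D=D_1-D_2$, where $D_1$ has columns $f_p^2-1_{K_p}$ and $D_2$ has columns $g_p$. Since $|A^TA|^{1/2}$ is the Schatten $4$-norm of $A$, we may treat the two terms separately. By \eqref{eq:mh} and (c),
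\begin{equation}\label{eq:D2}
\|D_2\|^2\le2\lambda .
\end{equation}
So $|\hat D_2^T\hat D_2|^2\le2\lambda\sum|g_p|^2\lesssim\lambda^2\sum\eta_p$. By \eqref{eq:entry}, the $(p,q)$ entry of $\hat D_1^T\hat D_1$ is $O(u_{pq}+u_{qp})$, where
$$u_{pq}=\sum_id_p(i)^2f_q(i)^2=\ip{Y_p}{e_q\otimes e_q},\qquad Y_p=\sum_id_p(i)^2v_i^{\otimes2}.$$
By (c), \eqref{eq:G} and \eqref{eq:entry}, $\sum_qu_{pq}^2\le2|Y_p|^2\le2|d_p|^4+4\kappa|g_p|^2\lesssim\lambda^2\eta_p$.
\end{proof}

\subsection{The remainder}
Define
$$R=B-ZZ^T,\qquad M=I-U(I-\Delta)U^T,\qquad H=VMV^T .$$
We want to show that the integer matrix $R$ vanishes outside a few rows and columns. The matrix $H$ serves as its positive semidefinite substitute. Indeed, $0\preceq I-\Delta\preceq(I+\Delta)^{-1}$ and $U^TU\preceq I+\Delta$, so $0\preceq M\preceq I$ and $0\preceq H\preceq G$. For every atom,
\begin{equation}\label{eq:killed}
e_p^TMe_p\le\Gamma_{pp}-(1-\|\Delta\|)\Gamma_{pp}^2\lesssim\eta_0 .
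\end{equation}
Put $\tau=1+\sum_p\eta_p+\#\{p:\eta_p>1/k\}$.

\begin{proposition}\label{prop:main}
For every set $S$ of indices and all weights $0<\omega_i\le1$, $i\in S$, the restrictions of $R$ and $H$ to $S$ satisfy
$$|R|_\omega^2+|H|_\omega^2\lesssim k^2\sum_{i\in S}(1+\omega_i^2H_{ii}^2)+k^4\tau .$$
\end{proposition}
\begin{proof}
Denote the left side by $\Omega$. If the statement is false, there is a sequence of examples along which the right side is $o(\Omega)$. We will show that $H$ satisfies the hypothesis of Proposition \ref{prop:direction}, and then find an atom that violates \eqref{eq:killed}. All indices $i,j$ below lie in $S$. A hat means that the $i$th row is multiplied by $\sqrt{\omega_i}$ and that the rows outside $S$ are deleted. Let
$$\nu=\sum_{i\ne j,\ R_{ij}<0}\omega_i\omega_jR_{ij}^2\le\Omega .$$

\emph{Step 1: comparing $H$ with $R$.} We claim that
\begin{equation}\label{eq:HR}
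H=R+Z\Delta Z^T+\Xi,\qquad|Z\Delta Z^T|_\omega^2\lesssim\eta_0\nu+o(\Omega),\qquad|\Xi|_\omega^2=o(\Omega).
\end{equation}
Let $s_{ij}=(ZZ^T)_{ij}$. Write $A=\hat Z^T\hat Z=\diag(a_p)+A_0$, where $a_p$ is the weight of $K_p\cap S$. For $i\ne j$ we have $R_{ij}\le1-s_{ij}$, and $s_{ii}=O(k)$. So
$$|A_0|^2=\sum\omega_i\omega_js_{ij}(s_{ij}-1)\le2\nu+o(\Omega).$$
Let $\nu_p$ be the sum of $\omega_i\omega_j$ over the pairs in $K_p\cap S$ with $B_{ij}=0$. Then $\sum\nu_p\le\nu$. If $a_p>0$, apply Lemma \ref{lem:atoms}(b) with $\pi$ proportional to $\omega$ on $K_p\cap S$. Since $G\succeq B$, this gives $\eta_p\lesssim\nu_p/a_p^2+\lambda/a_p$. Hence
$$\sum a_p^2\eta_p^2\lesssim\eta_0\nu+\lambda\sum a_p\eta_p .$$
We have $\sum a_p=O(k|S|)$. Treating the atoms with $\eta_p>1/k$ separately, we get
$$\lambda\sum a_p\eta_p\lesssim\lambda|S|+\lambda\sqrt\tau\Big(\sum a_p^2\eta_p^2\Big)^{1/2}.$$
Therefore $\lambda\sum a_p\eta_p=o(\Omega)$ and $\sum a_p^2\eta_p^2\lesssim\eta_0\nu+o(\Omega)$. By Lemma \ref{lem:atoms}(c),
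$$|Z\Delta Z^T|_\omega^2=\tr(A\Delta A\Delta)\le|A\Delta|^2\lesssim\sum a_p^2\eta_p^2+\eta_0^2|A_0|^2\lesssim\eta_0\nu+o(\Omega).$$
The remaining term is
$$\Xi=yy^T-Z(I-\Delta)D^T-D(I-\Delta)Z^T-D(I-\Delta)D^T .$$
Here $|y|^4=o(\Omega)$, and $|\hat D^T\hat D|^2=o(\Omega)$ by Lemma \ref{lem:atoms}(d). This handles the first and last summands. For the other two,
$$|\hat Z\hat D^T|^2\le8\lambda\sum a_p\eta_p+|A_0||\hat D^T\hat D|,\qquad|\hat Z\Delta\hat D^T|^2\le|A\Delta||\hat D^T\hat D|,$$
and both bounds are $o(\Omega)$. This proves \eqref{eq:HR}.

\emph{Step 2: negative entries are rare.}
Since $H$ and $G-H$ are positive semidefinite, the Schur product theorem gives
$$\sum\omega_i\omega_j(G_{ij}-H_{ij})H_{ij}^3\ge0 .$$
We have $|G_{ij}|\le2$ for $i\ne j$, and $H_{ii}\le G_{ii}\le k+1$. So the Cauchy--Schwarz inequality first gives $\sum\omega_i\omega_jH_{ij}^4=O(\Omega)$. H\"older's inequality then shows that $\sum\omega_i\omega_jy_iy_jH_{ij}^3=o(\Omega)$. Thus
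\begin{equation}\label{eq:psi}
\sum_{i\ne j}\omega_i\omega_j\psi_{ij}\le o(\Omega),\qquad\text{where }\psi_{ij}=(H_{ij}-B_{ij})H_{ij}^3 .
\end{equation}
Fix $i\ne j$ and write $x=H_{ij}$. If $R_{ij}=1$, then $B_{ij}=1$. Also $x-1\ge\Xi_{ij}$, because $Z\Delta Z^T$ has nonnegative entries. So
$$\psi_{ij}+|\Xi_{ij}|\ge(x-1)(x^3-1)\ge\tfrac34(x^2-x)^2 .$$
Otherwise $R_{ij}\le0$. Then $2\psi_{ij}\ge x^4-\max(x,0)^2\ge x^4-(x-R_{ij})^2$. Since $R_{ij}$ is an integer, $x^2\le4x^4+(x-R_{ij})^2$. So in this case
$$R_{ij}^2+(x^2-x)^2\lesssim\psi_{ij}+(x-R_{ij})^2 .$$
We sum these inequalities using \eqref{eq:HR} and \eqref{eq:psi}. The diagonal of $H\circ H-H$ contributes $o(\Omega)$, so
$$\nu+|H\circ H-H|_\omega^2\lesssim|H-R|_\omega^2+|R|_\omega|\Xi|_\omega+o(\Omega)\lesssim\eta_0\nu+o(\Omega).$$
As $\eta_0$ is small, the left side is $o(\Omega)$. By \eqref{eq:HR}, $|H|_\omega^2=(\frac12+o(1))\Omega$.

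\emph{Step 3: a new atom.}
Apply Proposition \ref{prop:direction} to $w_i=M^{1/2}v_i$. We get a unit vector $a$ and a number $\theta$, with $\theta/\lambda\to\infty$, such that the numbers $f_i=a\cdot w_i$ satisfy
$$\sum\omega_if_i^2\le(1+o(1))\theta,\qquad\sum\omega_if_i^3\ge(1-o(1))\theta .$$
Put $x_i=\omega_if_i^2$ and $\zeta=\sum\omega_if_i^4\ge|x|^2$. Since $|M^{1/2}a|\le1$, \eqref{eq:G} gives
$$\zeta^2\le\Big|\sum x_iv_i^{\otimes2}\Big|^2\le\Big(\sum x_i\Big)^2+2\kappa\zeta .$$
So $\zeta\le(1+o(1))\theta$, and by Cauchy--Schwarz $\sum x_i=(1+o(1))\theta$. The probability vector $\pi=x/\sum x_i$ therefore satisfies $\lambda|\pi|^2=o(1)$ and
$$|c_\pi|\ge|M^{1/2}c_\pi|\ge\sum\pi_if_i\ge1-o(1).$$
Lemma \ref{lem:idem} gives an atom $e$ with $|e-c_\pi|=o(1)$. Then $e^TMe\ge1-o(1)$, contrary to \eqref{eq:killed}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}
We use the following observation twice. Within a given set of indices, take a maximal family of disjoint sets $\{i,j\}$ with $R_{ij}\ne0$, where $i=j$ is allowed. Call its union $S$ a \emph{cover}. On the remaining indices $B=ZZ^T$, so they form a set of Steiner type. Pairing the restriction $R_S$ with a signed permutation matrix shows that its trace norm satisfies
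\begin{equation}\label{eq:cover}
\|R_S\|_1\ge|S| .
\end{equation}

(a) By Lemma \ref{lem:atoms}(c), the number $\tau$ and the ranks of $H$ and $R$ are $O(n)$. Apply Proposition \ref{prop:main} to $S=\{i:H_{ii}\ge1\}$ with $\omega_i=1/H_{ii}$. Since $\sum\omega_iH_{ii}=|S|$,
$$|S|^2\lesssim n|H|_\omega^2\lesssim n(k^2|S|+k^4n).$$
So $|S|=O(k^2n)$. Next let $S$ be a cover within $\{i:H_{ii}<1\}$, and take $\omega_i=1$. By \eqref{eq:cover},
$$|S|^2\lesssim n|R_S|^2\lesssim n(k^2|S|+k^4n),$$
and again $|S|=O(k^2n)$. This proves (a).

(b) Let $\ell=2^{t-1}+1$, with $t$ as large as possible subject to $2\ell\le k$. De Caen \cite{dC} constructed $N=2^{4t-1}$ unit vectors in $\reals^{r-1}$, $r=3\cdot2^{2t-1}$, with inner products $\pm1/(2\ell-1)$. Multiply them by $\sqrt{\ell-1/2}$ and append the coordinate $1/\sqrt2$. This gives vectors $u_a\in\reals^r$, $a\in\mathbb F_N$, of squared norm $\ell$ with inner products $0$ and $1$. Here $N$ is of order $k^4$ and $r$ is of order $k^2$.

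Let $\epsilon_a$, $a\in\mathbb F_N$, be orthonormal, and fix distinct nonzero $s_1,\dots,s_{k-2\ell}\in\mathbb F_N$. The $N^2$ vectors
$$x_{ab}=\big(\epsilon_a\otimes u_b,\ \epsilon_b\otimes u_a,\ \epsilon_{a+s_1b},\dots,\epsilon_{a+s_{k-2\ell}b}\big)$$
have squared norm $k$ and inner products $0$ and $1$. They form a spherical $k$-configuration in dimension $n_0=O(k^2N)=O(k^6)$, and $N^2\gtrsim k^2n_0$.

Suppose that a subset of Steiner type contains $N'$ vectors with the same $a$. Vectors $u_b$ with pairwise inner products $1$ are linearly independent. So each element of the ground set lies in at most $r$ of these $N'$ blocks, and each block meets at most $kr$ others. Comparing the trace and the Euclidean norm of the Gram matrix of these $u_b$ gives
$$(N'\ell)^2\le rN'(\ell^2+kr).$$
Thus $N'=O(k^3)<N/2$ for large $k$, and at least half of the points must be removed. Taking $\lfloor n/n_0\rfloor$ copies in orthogonal subspaces completes the proof.\qed

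\section{The bounds}
\subsection{Sets of Steiner type}
Let $X_1\subset\reals^n$ be of Steiner type. Its ground set may have more than $n+1$ elements, so counting pairs does not immediately bound $|X_1|$.

For a subfamily $X_0$ let $r(X_0)$ be the rank of its incidence vectors. This is its affine dimension plus one, and $r(\emptyset)=0$. Fix $d\ge k$ and choose $X_0\subset X_1$ maximizing $|X_0|-d\,r(X_0)$. Let $P$ be the union of its blocks, and put
$$v=|P|,\qquad r=r(X_0),\qquad j=n+1-r .$$
Then $|X_1|\le|X_0|+dj$. Deleting all blocks through $p\in P$ lowers the rank, so the number $\deg p$ of these blocks is at least $d$.

Let $N$ be the block--element incidence matrix of $X_0$. After normalizing its diagonal to ones, $N^TN$ has trace $v$ and squared Euclidean norm at most $v+v(k-1)/d\le2v$. Hence $v\le2r$. With $d=k$ we obtain
\begin{equation}\label{eq:crude}
|X_1|\le\frac{4(n+1)^2}{k(k-1)}+k(n+1).
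\end{equation}

Now let $n\ge100k^4$ and take $d=n/(2k^2)$, so that $(d-1)^2>2v$. Let $\Lambda$ be the adjacency matrix of the pairs in $P$ that lie in no block of $X_0$. Then
$$N^TN=\diag(\deg p-1)+\mathbf 1\mathbf 1^T-\Lambda .$$
Restricting to the kernel of $N$, we see that $\Lambda$ has $v-r$ eigenvalues that are at least $d-1$. Therefore
$$v(v-1)-k(k-1)|X_0|=|\Lambda|^2\ge(v-r)(d-1)^2\ge v(v-1)-r(r-1).$$
Thus $k(k-1)|X_0|\le r(r-1)$, with equality only if $v=r$ and $\Lambda=0$. Since $n(n+1)-r(r-1)\ge jn$, we conclude that
\begin{equation}\label{eq:steiner}
|X_1|\le\frac{n(n+1)}{k(k-1)}-dj .
\end{equation}
Inequality \eqref{eq:all} follows from Theorem \ref{thm:structure}(a), using \eqref{eq:crude} for $n<100k^4$ and \eqref{eq:steiner} otherwise.

\subsection{The exact bound}
Let $n\ge Ck^6$ with $C$ large, and let $X_1$ be a largest subset of Steiner type in $X$. Define $X_0,P,j$ as above with $d=n/(2k^2)$. Then $k^2/\sqrt d$ is as small as we wish. We prove two claims:
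\begin{enumerate}
\item[(i)] if $j=0$, then $X=X_1$;
\item[(ii)] if $j\ge1$, then $|X|\le|X_1|+O(k^4j)$.
\end{enumerate}
By \eqref{eq:steiner} they imply \eqref{eq:exact}. They also show that equality forces $j=0$, $X=X_0$, $v=n+1$ and $\Lambda=0$, which means that $X$ is a Steiner system. So Theorem \ref{thm:bound} will follow. If $X_0$ is empty, then $j=n+1$ and (ii) follows from Theorem \ref{thm:structure}. Assume that $X_0\ne\emptyset$.

\subsubsection{Integer coordinates}
Embed $X$ in $\reals^P\oplus\reals^j$ so that the points of $X_0$ are the incidence vectors of their blocks. Each $z\in X$ then has the form $(u,w)$, with $u$ in the affine hull $\mathcal A$ of $X_0$ and $|u|^2\le6k$. For a block $b\in X_0$ we have $B_{zb}=u\cdot b+g$, where $g=(k-|z|^2)/2$.

The blocks through $p$ are disjoint apart from $p$. Hence
$$\sum_{b\ni p}(B_{zb}-g-u_p)^2\le(k-1)|u|^2\le6k^2 .$$
So there is $s_p\in\{0,1\}$ such that $g+u_p=s_p+O(k/\sqrt d)$, and $B_{zb}=s_p$ for all but $O(k^2)$ blocks $b\ni p$. Some $p$ has $u_p^2\le6k/d$, so also $g=s+O(k/\sqrt d)$ with $s\in\{0,1\}$.

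The integer vector $\bar z=(s_p-s)_{p\in P}$ has $O(k)$ nonzero entries, and $t=\bar z-u$ has entries $O(k/\sqrt d)$. For every block $b$, the number
$$B_{zb}-s-\bar z\cdot b=g-s-t\cdot b$$
is an integer of size $O(k^2/\sqrt d)$, so it is zero. Thus $t\cdot u'=g-s$ for all $u'\in\mathcal A$. It follows that $|t|^2=t\cdot\bar z-(g-s)\le1/4$, and that for any $z,z'\in X$
\begin{equation}\label{eq:coord}
B_{zz'}=\bar z\cdot\bar z'+s+s'+w\cdot w'-t\cdot t' .
\end{equation}

If $j=0$, then \eqref{eq:coord} with $z=z'$ shows that $|t|^2$ is an integer, so $t=0$. Then $z=\bar z$ has coordinate sum $k$. Hence $s=0$ and $z$ is a $(0,1)$-vector. This proves (i).

\subsubsection{Counting the remaining atoms}
Let $j\ge1$. Remove the $O(k^2)$ points of Lemma \ref{lem:y} and use the notation of Section \ref{sec:structure}.

For $p\in P$ let $\pi$ be uniform on the remaining blocks of $X_0$ through $p$. Then $\xi(\pi)=O(k^2/d)$. Lemma \ref{lem:idem} gives an atom $e_p$ with $\eta_p=O(k^2/d)$ and $|e_p-c_\pi|=O(k/\sqrt d)$. For each remaining point $z$,
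$$f_p(z)=(B\pi)_z+y_z\,(y\cdot\pi)+O(k^{3/2}/\sqrt d)=s_p+O(k^{3/2}/\sqrt d).$$
So $z\in K_p$ if and only if $s_p=1$. In particular, distinct $p$ give distinct atoms. Since $z$ lies in only $O(k)$ of the sets $K_p$, it has $s=0$. Write $Z=(Z_0\ Z_1)$, where $Z_0$ corresponds to $P$. Then \eqref{eq:coord} reads
\begin{equation}\label{eq:split}
B=Z_0Z_0^T+WW^T-Y,
\end{equation}
where $W$ has $j$ columns, $Y\succeq0$, and $Y_{ii}\le1/4$.

We claim that $Z_1$ has $O(j)$ columns. By \eqref{eq:split}, $G\preceq Z_0Z_0^T+WW^T+yy^T$. So $(Z_0^Tx,W^Tx,y\cdot x)\mapsto V^Tx$ extends to a linear contraction. Hence there is a subspace $E_0$ of dimension at most $j+1$ such that $V^Tx$ is within $|Z_0^Tx|$ of $E_0$ for every $x$.

Let $e_q$ be an atom with $q\notin P$, and let $\pi$ be uniform on $K_q$. For $p\in P$ we have $1_{K_p}\le4f_p^2=4(f_p+g_p)$. Therefore
$$0\le(Z_0^T\pi)_p\le4\big(\Gamma_{pq}+e_p\cdot(c_\pi-e_q)+g_p\cdot\pi\big).$$
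By Lemma \ref{lem:atoms}(a)--(c) and \eqref{eq:D2}, each of the three terms, viewed as a vector indexed by $p$, has norm $O(\sqrt{\eta_0})$. So $e_q$ is within distance $1/2$ of $E_0$. Since $\|\Gamma\|\le2$, the squared norms of the projections of all atoms onto $E_0$ sum to at most $2(j+1)$. The claim follows, and with it
$$\tau\lesssim j+|P|k^2/d\lesssim j+k^4 .$$

Finally, let $S$ be a cover within the set of all remaining indices. By \eqref{eq:split}, $R_S=R'-Y_S$, where $R'$ has rank $O(j)$ and $\|Y_S\|_1\le|S|/4$. By \eqref{eq:cover}, $\|R'\|_1\ge3|S|/4$. Pair $R_S$ with the matrix sign of $R'$, which has Euclidean norm $O(\sqrt j)$. This gives $|S|\lesssim\sqrt j\,|R_S|$. Proposition \ref{prop:main} with $\omega_i=1$ now yields
$$|S|^2\lesssim j\,(k^4|S|+k^4j+k^8).$$
So $|S|=O(k^4j)$. The indices outside $S$ form a set of Steiner type, which has at most $|X_1|$ points. This proves (ii) and completes the proof of Theorem \ref{thm:bound}.\qed

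\end{document}
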